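\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{asm}{Assumption}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\act}{\operatorname{act}}
\newcommand{\bX}{\mathbf{X}}
\allowdisplaybreaks

\begin{document}
\title{\bf On the mixing time of Langevin Monte Carlo for sparse generalized Bayesian logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heavy-tailed sparsity priors are often chosen because the posterior can be explored by Langevin Monte Carlo. This posterior is multimodal, and the usual convergence theory does not apply to it. We prove that the unadjusted Langevin algorithm, started from a draw of the prior, samples the fractional posterior of sparse logistic regression in total variation in polynomial time. The covariates may be independent and sub-Gaussian, or Gaussian with well-conditioned correlated blocks of bounded size. The target vector must have bounded norm, and the prior scale must be a small enough inverse polynomial. The sample size need only exceed the sparsity by a polylogarithmic factor. No minimal signal strength is assumed, and the model may be misspecified. For blocks of size $b$, the running time is $(nd)^{O(b)}$, where $n$ is the sample size and $d$ the dimension. We show that the Langevin diffusion can need time $(nd)^{\Omega(b)}$, even when the condition number is arbitrarily close to one.
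\end{abstract}

\section{Introduction}

In high-dimensional classification, the number $d$ of predictors may far exceed the sample size $n$, and one hopes that only $s\ll n$ of them matter. Penalized likelihood is the classical way to exploit this \cite{AG}. An alternative is the fractional posterior, which combines a power of the likelihood with a sparsity-inducing prior \cite{BPY,AR}. Mai \cite{Mai} proved concentration and misclassification bounds for this method under a scaled Student prior. He prefers that prior because it permits Langevin Monte Carlo (LMC).

This pairing of prior and algorithm is due to Dalalyan and Tsybakov \cite{DT1,DT2}. They proved geometric ergodicity of the diffusion for a modified prior, without a polynomial bound on the mixing time. Such a bound is needed before statements about the posterior can be applied to what is actually computed. The standard theory of LMC \cite{Dal,DM,VW} does not provide it. For Gaussian covariates and $d\ge n$, the data are separable, so the untruncated Student posterior has polynomial tails and satisfies no Poincar\'e inequality. The difficulty is also local: each coefficient near the detection threshold gives a bimodal coordinate, and there may be $s$ of these.

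Existing guarantees concern other situations. The Langevin results of \cite{NW,Alt} use local log-concavity and a starting point in the region where it holds. For sparse linear regression, Yang, Wainwright and Jordan \cite{YWJ} analyze a chain on supports when large coefficients are separated from negligible ones. Montanari and Wu \cite{MW} take $n$ proportional to $d$. The closest work is that of Kumar, Sarkar, Tian and Zhu \cite{KSTZ1,KSTZ2}. They sample spike and slab posteriors in linear regression at every signal strength, first with about $s^3$ observations and then with about $s^{3/2}$. Their designs are nearly orthogonal, and their algorithms begin with a sparse recovery step.

We analyze plain LMC from a starting point that does not depend on the data. Let $N\ge\max(n,d)$. Suppose that the covariates are independent and sub-Gaussian, or Gaussian with well-conditioned blocks of size at most $b$, and that the target vector has bounded norm. If $n\gtrsim sb^4\log^7N$, then LMC reaches total variation distance $1/N$ in $N^{O(b)}$ steps. This holds for the Student prior and for a Gaussian spike and slab prior, and also for the quadratic loss of \cite{DT1}. A lower bound shows that the exponent for the diffusion must grow linearly in $b$. To our knowledge, this is the first polynomial bound on the mixing time of LMC for such posteriors with $d\gg n$.

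Two limitations should be kept in mind. The prior scale is $N^{-A}$ for a large constant $A$, which is smaller than the scale used in \cite{Mai}. The degree of our polynomial is also large, so it is not a practical tuning rule.

The proof begins with a known fact: Langevin dynamics soon reaches a law whose Fisher information relative to the target is small \cite{BCESZ}. Such laws are called locally stationary in \cite{LMRRW}, and in general they can be far from the target. Our main step shows that this cannot happen here. We take one draw from the locally stationary law and one from the posterior, and we exchange their coordinates. This is inspired by the duplicated variables of statistical mechanics \cite{Gin}. The spikes of the prior cancel under an exchange, and what remains is a weakly interacting spin system of the kind studied in \cite{BB,AJKPV}. Its rapid mixing makes the two draws nearly exchangeable, so their laws nearly agree.

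Section \ref{sc_model} describes the model, the prior and the algorithm. Section \ref{sc_mixing} contains the mixing results, Section \ref{sc_class} their consequence for classification, and Section \ref{sc_disc} a discussion. All proofs are in Appendix \ref{sc_proofs}.

\section{Model and method}\label{sc_model}
\subsection{Notations and definitions}

We observe independent copies $(X_i,Y_i)$, $i\le n$, of a pair $(X,Y)$ with $X\in\R^d$. Put
\[
L(\theta)=\sum_{i=1}^n\varphi(Y_i,X_i^\top\theta).
\]
Our main case is the logistic loss $\varphi(y,t)=\log(1+e^{-yt})$, with $Y\in\{-1,1\}$. We also allow $\varphi(y,t)=(y-t)^2/2$. In both cases $\omega=\partial_t^2\varphi$ does not depend on $y$, and $0<\omega\le1$, $|\omega'|\le1$, $|\omega''|\le1$. For $\alpha>0$ and a density $\pi$ on $\R$, the fractional posterior is
\[
\pi_{n,\alpha}({\rm d}\theta)\propto e^{-U(\theta)}{\rm d}\theta,
\qquad U(\theta)=\alpha L(\theta)-\sum_{j=1}^d\log\pi(\theta_j).
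\]
We write $\|\cdot\|$ for the Euclidean and operator norms, and $d_{TV}$ for the total variation distance. Fix a constant $K\ge1$.

\begin{asm}\label{asm_design}
$X$ is centered, and the eigenvalues of its covariance $\Sigma$ lie in $[1/K,K]$. One of the following holds:
\begin{itemize}
\item[(a)] the coordinates of $X$ are independent, with sub-Gaussian norms at most $K$; we then put $b=1$;
\item[(b)] $X$ is Gaussian, and $\Sigma$ is block diagonal with blocks of size at most $b$.
\end{itemize}
\end{asm}

\begin{asm}\label{asm_target}
The risk $\E\varphi(Y,X^\top\theta)$ has a minimizer $\theta_0$ with $\|\theta_0\|\le K$ and at most $s$ nonzero entries, where $s\ge1$. For the quadratic loss, $Y$ has sub-Gaussian norm at most $K$.
\end{asm}

\subsection{Prior specification}

Let $N\ge\max(n,d,3)$ and $\tau=N^{-A}$. The number $1/N$ will be the sampling accuracy.

\begin{asm}\label{asm_prior}
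The density $\pi$ is smooth, even and nonincreasing on $[0,\infty)$, and
\[
\int_{|t|>N^{-4}}\pi(t)\,{\rm d}t\le\tau^{1/2},\qquad
\pi(t)\ge\tau^4e^{-t^2},\qquad |(\log\pi)''(t)|\le\tau^{-4}.
\]
In addition, $|(\log\pi)''(t)|\le4+4/t^2$ for $|t|\ge1/N$.
\end{asm}

For large $A$, this covers both families of priors in \cite{Mai}:
\begin{equation}\label{eq_priors}
\pi(t)\propto(\tau^2+t^2)^{-2}
\qquad\text{and}\qquad
\pi=(1-\tau)\mathcal N(0,\tau^2)+\tau\mathcal N(0,1).
\end{equation}
For the first, $|(\log\pi)''|\le4/(\tau^2+t^2)$. For the second, $|(\log\pi)''|\le1+(\tau^{-2}+t^2\tau^{-4})w(t)$, where $w(t)\le\min(1,\tau^{-2}e^{-t^2/(4\tau^2)})$ is the conditional probability of the spike.

\subsection{The algorithm}

The Langevin diffusion and LMC with step size $h$ are
\[
{\rm d}\vartheta_t=-\nabla U(\vartheta_t)\,{\rm d}t+\sqrt2\,{\rm d}W_t,
\qquad
\theta^{(k+1)}=\theta^{(k)}-h\nabla U(\theta^{(k)})+\sqrt{2h}\,\xi_k,
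\]
where $W$ is a Brownian motion and the $\xi_k$ are independent $\mathcal N(0,I_d)$ vectors. Both are started from the prior $\pi^{\otimes d}$. Neither uses $s$, $\Sigma$ or the partition into blocks.

\section{Mixing results}\label{sc_mixing}
\subsection{Results on the distribution}

\begin{thm}\label{thm_main}
There is $A_0=A_0(K,\alpha)$, and for each $A\ge A_0$ there is $C_\star=C_\star(K,\alpha,A)$, with the following property. Suppose that Assumptions \ref{asm_design}--\ref{asm_prior} hold and that
\begin{equation}\label{eq_n}
n\ge C_\star\,s\,b^4\log^7N .
\end{equation}
Then, with probability at least $1-1/N$ over the data, every integer $T\ge N^{C_\star b}$ satisfies
\[
d_{TV}\big({\rm Law}(\vartheta_T),\pi_{n,\alpha}\big)\le\frac1N
\qquad\text{and}\qquad
d_{TV}\big({\rm Law}(\hat\theta),\pi_{n,\alpha}\big)\le\frac1N,
\]
where $\hat\theta$ is the output of $T^4$ steps of LMC with $h=T^{-3}$. On the same event,
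\begin{equation}\label{eq_conc}
\pi_{n,\alpha}\Big(\|\theta-\theta_0\|^2\le\frac{C_\star s\log N}{n},\ \ \|\theta\|_1\le C_\star\sqrt s\Big)\ge1-N^{-6}.
\end{equation}
\end{thm}

\begin{rmk}
For bounded $b$ and $N=nd$, the running time is polynomial, and \eqref{eq_n} is within logarithmic factors of the sample size needed to estimate $\theta_0$ at all. Every nonzero coefficient may lie at the detection threshold. The usual posterior, $\alpha=1$, is included.
\end{rmk}

\begin{rmk}
In \cite{Mai}, the prior is restricted to an $\ell_1$ ball. By \eqref{eq_conc}, a radius of at least $C_\star\sqrt s$ changes the posterior by at most $N^{-6}$ in total variation. The same unconstrained algorithm therefore samples the restricted posterior.
\end{rmk}

\subsection{Results on the block size}

One might expect a bounded condition number to be enough for fast mixing. The next result shows that it is not.

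\begin{thm}\label{thm_lower}
Let $\eta\in(0,1]$ and $\alpha>0$, and use the Student prior in \eqref{eq_priors} with $A$ large enough in terms of $\eta$ and $\alpha$. Let $b\le d$ be even and $n\ge C(\eta,\alpha,A)\,b\log^2N$. There is a well-specified logistic model such that
\begin{itemize}
\item $\theta_0$ has $b$ nonzero entries and $\|\theta_0\|\le1$;
\item $X$ is centered Gaussian, with blocks of size at most $b$ and $(1+\eta)^{-1}I\preceq\Sigma\preceq I$;
\item with probability at least $1-1/N$ over the data,
\[
d_{TV}\big({\rm Law}(\vartheta_t),\pi_{n,\alpha}\big)\ge\tfrac12\qquad\text{for all }t\le N^{A\eta b/5}.
\]
\end{itemize}
\end{thm}

Thus, for the Student prior, $K\ge2$ and $2\le b\le s$, the worst-case mixing time of the diffusion under the assumptions of Theorem \ref{thm_main} is $N^{\Theta(b)}$.

\subsection*{Result in the misspecified case}

Assumption \ref{asm_target} does not require the logistic model to be correct.

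\begin{cor}\label{cor_miss}
Suppose that the conditional law of $Y\in\{-1,1\}$ depends on only $s$ coordinates of $X$, in an arbitrary way. Suppose also that the logistic risk has a minimizer of norm at most $K$. Then Theorem \ref{thm_main} holds with these conditions in place of Assumption \ref{asm_target}.
\end{cor}

\section{Misclassification excess risk bounds}\label{sc_class}

Put $p_\theta(x)=(1+e^{-x^\top\theta})^{-1}$. Let $\mathcal E(\theta)$ be the misclassification error of $x\mapsto{\rm sign}(x^\top\theta)$ minus the Bayes error. Under the low-noise condition of \cite{MT}, the output of LMC attains the rate proved for the exact posterior in \cite[Theorem 4.1]{Mai}.

\begin{cor}\label{cor_class}
In the setting of Theorem \ref{thm_main} with the logistic loss, suppose that $\mathbb P(Y=1|X)=p_{\theta_0}(X)$. Suppose also that $\mathbb P(|p_{\theta_0}(X)-1/2|\le u)\le C_0u^\gamma$ for some $\gamma\ge0$ and all $u>0$. Then, with probability at least $1-3/N$ over the data and the algorithm,
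\[
\mathcal E(\hat\theta)\le2(C_0+1)\Big(\frac{KC_\star s\log N}{n}\Big)^{\frac{\gamma+1}{\gamma+2}} .
\]
\end{cor}

\begin{rmk}
Closeness in total variation gives more than a risk bound. Averages over independent runs estimate the posterior probability of any event, and any predictive probability, with bias at most $1/N$.
\end{rmk}

\section{Discussion and Conclusion}\label{sc_disc}

For the designs studied here, neither weak signals nor a cold start prevents Langevin dynamics from sampling a sparse fractional posterior in polynomial time. The obstacle is a large group of correlated predictors that must enter the model together.

We have not treated the particular scale $\tau=1/(n\sqrt d)$ of \cite{Mai}. We have also not treated correlations without block structure, such as autoregressive designs, and Theorem \ref{thm_lower} shows that these need an assumption beyond good conditioning. The powers of $b$ and $\log N$ in \eqref{eq_n} have not been optimized.

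\appendix
\section{Proofs}\label{sc_proofs}

Write $\mu=\pi_{n,\alpha}$, $\Lambda=\log N$ and $\ell=\log(1/\tau)=A\Lambda$. Let $S$ be the support of $\theta_0$ and $\bX$ the $n\times d$ design matrix. Put
\[
H=\E\big[\omega(X^\top\theta_0)XX^\top\big],\qquad
\act(\theta)=\{j:|\theta_j|>N^{-4}\},\qquad \mathcal D=\{\theta:\act(\theta)=\emptyset\}.
\]
We work on the event of Lemma \ref{lem_design}. Constants $c,C$ depend only on $K$ and $\alpha$ unless stated otherwise. We take $A$ large and then $C_\star$ large; the latter also makes $N$ large.

Every column of $\bX$ has squared norm at most $2Kn$, so
\begin{equation}\label{eq_dust}
\|\bX\|\le CN,\qquad \|\bX\theta\|\le N^{-2}\quad\text{if }\|\theta\|_\infty\le2N^{-4}.
\end{equation}
Since $\varphi\ge0$ and $\omega\le1$, we also have
\begin{equation}\label{eq_smooth}
L(\theta')\le2L(\theta)+\|\bX(\theta'-\theta)\|^2 .
\end{equation}

Let $\nu_0$ be the prior conditioned on $\mathcal D$. It is within $d\tau^{1/2}\le N^{-3}$ of the prior in total variation. Let $\nu_t$ be the law of the diffusion started from $\nu_0$. On $\mathcal D$ we have $L\le Cn$, so $\nu_0\le e^{Cn}\mu$ and $\mu\le e^{Cn-\alpha L}\pi^{\otimes d}$. The first inequality passes to $\nu_t$, because $\mu$ is invariant. Hence, for some $C_2=C_2(K,\alpha)$, the laws $\nu=\mu$ and $\nu=\nu_t$ all satisfy
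\begin{equation}\label{eq_adm}
\nu\le e^{C_2n-\alpha L}\pi^{\otimes d}.
\end{equation}

For a law $\nu$ with smooth positive density, put
\[
g=\sqrt{{\rm d}\nu/{\rm d}\mu},\qquad \mathcal I(\nu)=\int\|\nabla g\|^2{\rm d}\mu,\qquad P=\tau^{-8b}.
\]
Call $\nu$ \emph{nearly stationary} if it satisfies \eqref{eq_adm} and $P\,\mathcal I(\nu)\le N^{-8}$. In particular, $\mu$ is nearly stationary.

\subsection{Proofs of Section \ref{sc_mixing}}

The two propositions below are stated under the assumptions of Theorem \ref{thm_main}.

\begin{prop}\label{prop_loc}
There is $C_3=C_3(K,\alpha,A)$ such that every nearly stationary law gives mass at least $1-N^{-6}$ to
\[
\mathcal G=\big\{\theta:\ |\act(\theta)|\le C_3s,\ \ n\|\theta-\theta_0\|^2\le C_3s\Lambda,\ \ \|\nabla L(\theta)\|_\infty^2\le C_3n\Lambda\big\}.
\]
\end{prop}

\begin{prop}\label{prop_unique}
Every nearly stationary law $\nu$ satisfies $d_{TV}(\nu,\mu)\le N^{-2}$.
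\end{prop}

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
The Kullback--Leibler divergence satisfies $\mathcal K(\nu_0,\mu)\le Cn$ and $\frac{\rm d}{{\rm d}t}\mathcal K(\nu_t,\mu)=-4\mathcal I(\nu_t)$. Hence $\nu_t$ is nearly stationary for some $t\le PN^{10}$. The distance $d_{TV}(\nu_t,\mu)$ is nonincreasing, so Proposition \ref{prop_unique} gives $d_{TV}(\nu_T,\mu)\le N^{-2}$.

For LMC we use the Girsanov comparison, as in \cite{DT1,Dal}. In this paragraph $C$ may depend on $A$. The gradient $\nabla U$ is $N^C$-Lipschitz, and $\|\nabla U(0)\|\le N^C$. Convexity of $L$ and monotonicity of $\pi$ give $\theta^\top\nabla U(\theta)\ge-\alpha L(0)$. Starting from $\nu_0$, It\^o's formula then gives $\E\|\vartheta_t\|^2\le N^CT$ for $t\le T$. The divergence of $\nu_T$ from the law of LMC started at $\nu_0$ is therefore at most
\[
\frac14\int_0^T\E\|\nabla U(\vartheta_t)-\nabla U(\vartheta_{h\lfloor t/h\rfloor})\|^2{\rm d}t\le N^CT(h+h^2T)\le N^{-4}.
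\]
Apply Pinsker's inequality, and add $N^{-3}$ for starting from the prior. Finally, \eqref{eq_conc} follows from Proposition \ref{prop_loc} with $\nu=\mu$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_loc}]
\emph{Step 1: a coarse bound.} Let $k_1=\lceil4(C_2+1)n/\ell\rceil$. The prior probability of $|\act(\theta)|\ge k_1$ is at most $(d\tau^{1/2})^{k_1}\le\tau^{k_1/4}$. By \eqref{eq_adm}, outside an event of $\nu$-probability $2e^{-n}$,
\begin{equation}\label{eq_coarse}
|\act(\theta)|\le k_1,\qquad \alpha L(\theta)\le(C_2+1)n .
\end{equation}
For such $\theta$, let $\bar\theta$ be its restriction to $\act(\theta)\cup S$, and put $\Delta=\bar\theta-\theta_0$. Then $\Delta$ is $k$-sparse, where $k=k_1+s$ and $k\Lambda\le Cn/A$. If $\|\Delta\|\ge1$, Lemmas \ref{lem_design} and \ref{lem_hess}(a) give
\[
L(\theta_0+\Delta/\|\Delta\|)-L(\theta_0)\ge2cn-C\sqrt{kn\Lambda}\ge cn .
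\]
By convexity, $L(\bar\theta)\ge cn\|\Delta\|$. But $L(\bar\theta)\le Cn$ by \eqref{eq_dust} and \eqref{eq_smooth}. Thus \eqref{eq_coarse} implies $\|\theta\|\le R-1$ for a constant $R=R(K,\alpha)\ge K+2$.

\emph{Step 2: conditional equilibrium.} Let $\mathcal Q=[-R,R]^d$. The bound on $(\log\pi)''$ gives $\pi(0)\le\tau^{-2}$, so $\pi$ varies by a factor of at most $\tau^{-7}$ on $[-R,R]$. For a set $J$ of at most $b$ coordinates, let $g_J$ be the mean of $g$ under $\mu$, given $\theta_{J^c}$ and the event $\theta_J\in[-R,R]^J$.

A log-concave law on a convex set has Poincar\'e constant at most the squared diameter of the set \cite{PW,FNT}. Multiplying its density by a function whose values vary by a factor $\kappa$ multiplies this constant by at most $\kappa$ \cite{HS}. Since $4R^2b\tau^{-7b}\le P$,
\begin{equation}\label{eq_block}
\int_{\mathcal Q}(g-g_J)^2{\rm d}\mu\le P\,\mathcal I(\nu)\le N^{-8}.
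\end{equation}
Take $J=\{j\}$. If an event in $\mathcal Q$ always has conditional $\mu$-probability at most $\epsilon$, then $g^2\le2g_J^2+2(g-g_J)^2$ shows that its $\nu$-probability is at most $2\epsilon+2N^{-8}$.

\emph{Step 3: three unlikely events.} The conditional density of $t=\theta_j$ on $[-R,R]$ is proportional to $e^{-f}\pi$. Here $f(0)=0$, $f'=\alpha\partial_jL$ and $0\le f''\le\beta:=2\alpha Kn$. Put $t_1=\sqrt{\ell/(500\beta)}$.

(i) Consider the event $|t|\le R-1$, $|f'(t)|>4\sqrt{\beta\ell}$. A downhill shift by $4\sqrt{\ell/\beta}\le1$ lowers $f$ by at least $8\ell$, so it multiplies the density by at least $1/\tau$. There are two possible directions, so the event has probability at most $2\tau$.

(ii) Consider the event $N^{-4}<|t|\le t_1$, and put $q=|f'(0)|t_1$. By convexity, its unnormalized mass is at most $\tau^{1/2}e^q$. On the downhill side of $0$, the interval $|t|\le N^{-4}$ has mass at least $1/5$. The interval $20t_1\le|t|\le21t_1$ on that side has mass at least $\tau^5e^{20q}$. A weighted geometric mean bounds the total mass below by $\tau^{1/4}e^q/5$. The event therefore has probability at most $5\tau^{1/4}$.

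(iii) Consider the event $|t|>t_1$, ${\rm sign}(t)f'(t)>4\sqrt{\beta\Lambda}$. A shift towards $0$ by $4\sqrt{\Lambda/\beta}\le t_1$ lowers $f$ by at least $8\Lambda$ and does not lower $\pi$. The event has probability at most $2N^{-8}$.

By Step 2, with $\nu$-probability at least $1-N^{-6}$, \eqref{eq_coarse} holds and none of these events occurs for any $j$.

\emph{Step 4: conclusion.} For such $\theta$, let $m=|\act(\theta)\setminus S|$. By (ii), $mt_1^2\le\|\Delta\|^2$. By \eqref{eq_dust}, $\|\nabla L(\bar\theta)-\nabla L(\theta)\|\le1$. Use (i) on $S$ and (iii) on $\act(\theta)\setminus S$. Together with Lemmas \ref{lem_design} and \ref{lem_hess}(a), this gives
\[
cn\|\Delta\|^2\le\Delta^\top\big(\nabla L(\bar\theta)-\nabla L(\theta_0)\big)
\le C\big(\sqrt{sn\ell}+\sqrt{mn\Lambda}\big)\|\Delta\|
\le C\sqrt{sn\ell}\,\|\Delta\|+\frac{Cn}{\sqrt A}\|\Delta\|^2 .
\]
For large $A$, we obtain $n\|\Delta\|^2\le Cs\ell$ and hence $m\le Cs$. The gradient bound follows from (i).
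\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop_unique}]
Put
\[
r=C_4\sqrt b\,\Lambda,\qquad\delta=r^3\sqrt{sb\Lambda/n},
\]
where $C_4=C_4(K,\alpha)$ is chosen in Step 3. Constants $C'$ may depend on $A$. By \eqref{eq_n}, $C'\delta$ is as small as we wish. Under Assumption \ref{asm_design}(a), the blocks are the single coordinates.

\emph{Step 1: conditioning a pair.} Let $(\theta,\theta')\sim\mu\otimes\mu$, and define $M,D$ by
\[
\sqrt n\,\theta=M+D,\qquad\sqrt n\,\theta'=M-D .
\]
For a block $J$, let $J_+=\{j\in J:|M_j|\ge3r\}$. There is a unique decomposition $D_J=u_J+\tilde v_J$ in which $u_J$ is supported on $J_+$ and $\Sigma\tilde v_J$ vanishes on $J_+$. Call $J$ \emph{free} if $\|u_J\|<r$ and $\|\tilde v_J\|<r$, and \emph{frozen} otherwise. The decomposition is $\Sigma$-orthogonal, so a frozen block has $\|D_J\|\ge r/K$.

On a free block, write $\tilde v_J=\sigma_Jv_J$, where $\sigma_J=\pm1$ and the first nonzero entry of $v_J$ is positive. If $J_+=J$, then $\tilde v_J=0$ and we omit $\sigma_J$. Now condition on
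\[
M,\qquad\text{the frozen blocks and the values of $D$ on them},\qquad\text{the vectors }v_J .
\]
Call this $\sigma$-field $\mathcal F$, and call its level sets \emph{fibers}. The variables left on a fiber are the signs $\sigma$ and the vector $u=(u_J)_{J\text{ free}}$. The latter ranges over a product $\mathcal U$ of centered balls.

Let $V$ be the matrix with columns $v_J$. They have disjoint supports, so $\|V\|\le r$. Write the frozen part of $D$ as $t_0e$, with $t_0>0$ and $\|e\|=1$. If no block is frozen, omit $t$ and $e$ below. For $|t|\le t_0$, put $D=te+u+V\sigma$ and
\[
E(t,u,\sigma)=\sum_{\pm}\Big[\alpha L\Big(\frac{M\pm D}{\sqrt n}\Big)-\sum_{J\text{ free}}\ \sum_{j\in J_+}\log\pi\Big(\frac{M_j\pm D_j}{\sqrt n}\Big)\Big].
\]
The conditional law on the fiber has density proportional to $e^{-E(t_0,u,\sigma)}$. Indeed, for each coordinate omitted from the inner sum, $|D_j|$ is constant on the fiber, and the product of its two prior factors is even in $D_j$. Note also that $E(-t,-u,-\sigma)=E(t,u,\sigma)$.

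Call a fiber \emph{good} if $\mathcal G\times\mathcal G$ has positive conditional probability on it.

\emph{Step 2: good fibers have weak interactions.} Let $\partial_J$ be the discrete derivative in $\sigma_J$, defined before Lemma \ref{lem_cube}. We claim that on a good fiber, for all $(t,u,\sigma)$,
\begin{equation}\label{eq_weak}
cI\preceq\nabla^2_{(t,u)}E\preceq CI,\qquad
\big\|(\partial_I\partial_JE)_{I,J}\big\|\le C'\delta,\qquad
\big\|(\partial_J\nabla_{(t,u)}E)_J\big\|\le C'\delta+16/r .
\end{equation}

Choose a pair in $\mathcal G\times\mathcal G$ on the fiber, and let $\Omega$ be the union of $S$ and its two active sets. Then $|\Omega|\le C's$, every $J_+$ lies in $\Omega$, and $t_0\le C'\sqrt{s\Lambda}$. At most $|\Omega|$ blocks meet $\Omega$. Consequently, every point $\tilde\theta=(M\pm D)/\sqrt n$ under consideration satisfies
\begin{equation}\label{eq_fiber}
\|\tilde\theta-\theta_0\|\le C'r\sqrt{s/n},\qquad\|\tilde\theta_{\Omega^c}\|_\infty\le N^{-4}.
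\end{equation}

Let $\Gamma$ be the union of the frozen blocks and the sets $J_+$. Define $H'$ as $H$, with $\theta_0$ replaced by its restriction to $\Gamma$. Outside $\Gamma$ we have $|M_j|<3r$, so the discarded part of $\theta_0$ has norm at most $C'r\sqrt{s/n}$. Since $\omega$ is Lipschitz and $X$ is sub-Gaussian, $\|H-H'\|\le C'r\sqrt{s/n}$.

Under either part of Assumption \ref{asm_design}, the variables $X^\top v_J$ are centered and independent, and they are jointly independent of $X_\Gamma$. Therefore $V^\top H'V$ is diagonal, and $V^\top H'w=0$ for every $w$ supported on $\Gamma$. Let $w$ be a unit vector in the span of $e$ and the $u$ coordinates. Lemma \ref{lem_hess}(b) applies to $w$, and to $Vx/r$ for any unit vector $x$. With $\tilde H=\nabla^2L(\tilde\theta)/n$, it gives
\begin{equation}\label{eq_mainterms}
c\le w^\top\tilde Hw\le C,\qquad\|V^\top(\tilde H-H')V\|\le C'\delta,\qquad\|V^\top\tilde Hw\|\le C'\delta .
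\end{equation}

We now pass to discrete derivatives. Put $\mathbf a=\bX V/\sqrt n$, so that $\|\mathbf a\|\le Cr$. By \eqref{eq_D1}, $a_{iJ}^2\le Cb\Lambda\|v_J\|^2/n$ and $\sum_ia_{iJ}^2\le C\|v_J\|^2$. Hence
\begin{equation}\label{eq_fourth}
\sum_{i,J}a_{iJ}^4\le C'sb\Lambda r^4/n=C'\delta^2/r^2 .
\end{equation}
Consider $\tilde\theta=(M+D)/\sqrt n$; the other sign is treated in the same way. Let $z_i=X_i^\top\tilde\theta$ and $\zeta_{iJ}=a_{iJ}(\xi_J-\sigma_J)$, where the $\xi_J$ are independent and uniform on $[-1,1]$. Put
\[
c_{iJ}=a_{iJ}\big(\E_\xi\,\omega(z_i+\zeta_{iJ})-\omega(z_i)\big),\qquad\text{so that}\quad|c_{iJ}|\le2a_{iJ}^2 .
\]
Write $\varphi'=\partial_t\varphi$. For $I\ne J$, the bound $|\omega''|\le1$ gives
\begin{align*}
\partial_J\varphi'(Y_i,z_i)&=\omega(z_i)a_{iJ}+c_{iJ},\\
\partial_I\partial_J\varphi(Y_i,z_i)&=a_{iI}a_{iJ}\,\E_\xi\,\omega(z_i+\zeta_{iI}+\zeta_{iJ})
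=\omega(z_i)a_{iI}a_{iJ}+c_{iI}a_{iJ}+a_{iI}c_{iJ}+O(a_{iI}^2a_{iJ}^2).
\end{align*}
Sum over $i$. The leading terms are controlled by \eqref{eq_mainterms}. By \eqref{eq_fourth}, the matrix $\mathbf c$ has norm at most $C'\delta/r$, so $\|\mathbf c^\top\mathbf a\|$ and $\|\mathbf c^\top\bX w\|/\sqrt n$ are at most $C'\delta$. The remainder matrix has norm at most $C'\delta^2/r^2$. Removing a diagonal at most doubles an operator norm. This proves \eqref{eq_weak} for the likelihood terms.

In the prior terms, $|M_j\pm D_j|\ge r$. By Assumption \ref{asm_prior}, each has second derivative at most $8/r^2$ in absolute value. These terms change the first matrix in \eqref{eq_weak} by at most $16/r^2$ and the third by at most $16/r$. They do not change the second, because they do not couple different blocks. This proves the claim.

Lemma \ref{lem_mixed} now applies on each good fiber. Apply its first part to $G(\theta,\theta')=g(\theta)$. Flipping $\sigma_J$ changes only $\theta_J$, so the conditional variance in $\sigma_J$ is at most the conditional mean of $(g-g_J)^2$. By \eqref{eq_fiber}, good fibers lie in $\mathcal Q\times\mathcal Q$. Thus \eqref{eq_block} gives
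\begin{equation}\label{eq_flat}
\E\big[\mathbf 1_{\rm good}\Var(G|\mathcal F)\big]\le C\big(\mathcal I(\nu)+dN^{-8}\big)\le N^{-6}.
\end{equation}

\emph{Step 3: frozen blocks are unlikely.} Take a good fiber with a frozen block, so that $t_0\ge r/K$. Put
\[
Q=\partial_tE(t_0,u,\sigma)=\frac{\alpha}{\sqrt n}\,e^\top\big(\nabla L(\theta)-\nabla L(\theta')\big).
\]
There are at most $K^2t_0^2/r^2$ frozen blocks, so $\|e\|_1\le K\sqrt b\,t_0/r$. On $\mathcal G\times\mathcal G$ we therefore have $Q\le C't_0/\sqrt\Lambda$. But Lemma \ref{lem_mixed}(b) gives $\mathbb P(Q\le ct_0|\mathcal F)\le3e^{-ct_0}$. Choosing $C_4$ large, we conclude that $\mathcal G\times\mathcal G$ has conditional probability at most $N^{-6}$ on this fiber.

Now use $G^2\le2\E[G|\mathcal F]^2+2(G-\E[G|\mathcal F])^2$, together with $\E G^2=1$ and \eqref{eq_flat}. This yields
\[
(\nu\otimes\mu)\big(\mathcal G\times\mathcal G,\ \text{some block is frozen}\big)\le4N^{-6}.
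\]
Let $\mathcal H$ be the union of the good fibers with no frozen block. Proposition \ref{prop_loc}, applied to $\nu$ and to $\mu$, gives $(\nu\otimes\mu)(\mathcal H^c)\le6N^{-6}$.

\emph{Step 4: exchanging the two draws.} On a fiber with no frozen block, exchanging $\theta$ and $\theta'$ is the map $(u,\sigma)\mapsto(-u,-\sigma)$. It preserves the fiber and its conditional law. Hence $\mathcal H$ is symmetric, and on $\mathcal H$ the variables $g(\theta)$ and $g(\theta')$ have the same conditional mean and variance. Therefore
\[
2\Var_\mu g=\E\big(g(\theta)-g(\theta')\big)^2\le4N^{-6}+2(\nu\otimes\mu)(\mathcal H^c)\le16N^{-6}.
\]
Finally, $d_{TV}(\nu,\mu)^2\le1-(\int g\,{\rm d}\mu)^2=\Var_\mu g$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm_lower}]
Let $S=\{1,\dots,b\}$ and $\lambda=(1+\eta)(1+\eta/20)$. Define
\[
\Sigma^{-1}=I+\frac\eta b\mathbf 1_S\mathbf 1_S^\top,\qquad\theta_0=a\mathbf 1_S,\qquad\frac{\alpha na^2}8=3\lambda\ell .
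\]
Put $q(\Delta)=\alpha n\Delta^\top\Sigma\Delta/8$. We have $\|H-\Sigma/4\|\le C\|\theta_0\|$. Suppose that $\Delta$ is $2b$-sparse and $q(\Delta)\le9b\ell$. Lemmas \ref{lem_design} and \ref{lem_hess}(b) give
\begin{equation}\label{eq_quad}
\big|\alpha L(\theta_0+\Delta)-\alpha L(\theta_0)-q(\Delta)\big|\le Cb\ell/\sqrt A .
\end{equation}
If $\Delta$ is $2b$-sparse and $q(\Delta)>9b\ell$, convexity gives $\alpha L(\theta_0+\Delta)-\alpha L(\theta_0)\ge8b\ell$. By \eqref{eq_dust}, changing each coordinate by at most $2N^{-4}$ changes $L$ by at most $1$.

Suppose that $\theta$ vanishes on a set $W\subset S$ of size $yb$. The Cauchy--Schwarz inequality gives
\[
q(\theta-\theta_0)\ge\frac{\alpha n}{8}\,\frac{(ayb)^2}{\mathbf 1_W^\top\Sigma^{-1}\mathbf 1_W}=3b\ell\,\frac{\lambda y}{1+\eta y},
\]
with equality for $\theta=0$ and $y=1$. Put $\psi(y)=1-y+\lambda y/(1+\eta y)$. This function is concave, with
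\[
\psi(0)=1,\qquad\psi(1/2)\ge1+\eta/6,\qquad\psi(1)=1+\eta/20 .
\]

Let $\mathcal C_k$ be the set of vectors for which some $k$ coordinates exceed $N^{-4}$ in absolute value and all others are at most $2N^{-4}$. Its prior mass is at most $(\tau^3N^{13})^k$. The prior mass of $\theta_0+\mathcal D$ is at least $(\tau^3N^{-5})^b/2$. Let $\mathsf m=e^{-\alpha(L-L(\theta_0))}\pi^{\otimes d}$ and $\epsilon=\eta/100$. For large $A$ and $k\le b/2$, these bounds and \eqref{eq_quad} give
\[
\mathsf m(\mathcal C_k)\le\tau^{3b(\psi(1-k/b)-\epsilon)},\qquad
\mathsf m(\mathcal D)\ge\tau^{3b(\psi(1)+\epsilon)},\qquad
\mathsf m(\R^d)\ge\tau^{3b(1+\epsilon)} .
\]
It follows that $\mu(\bigcup_{k\le b/2}\mathcal C_k)\le1/4$ and $\mu(\mathcal C_{b/2})\le\tau^{\eta b/4}\mu(\mathcal D)$.

Let $m(\theta)$ be the $(b/2)$-th largest of the $|\theta_j|$, and put $\chi=\min\{1,(2-N^4m)_+\}$. Then $\chi=1$ on $\mathcal D$ and $\int\chi\,{\rm d}\mu\le1/4$. Also $\|\nabla\chi\|\le N^4\mathbf 1_{\mathcal C_{b/2}}$ almost everywhere. Let $P_t$ be the Langevin semigroup. The spectral theorem and $(1-e^{-x})^2\le x$ give
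\[
\int(P_t\chi-\chi)^2{\rm d}\mu\le t\int\|\nabla\chi\|^2{\rm d}\mu\le tN^8\mu(\mathcal C_{b/2}).
\]
Since $\nu_0\le C\mu(\cdot|\mathcal D)$, we obtain $(1-\int\chi\,{\rm d}\nu_t)^2\le CtN^8\tau^{\eta b/4}$. For $t\le\tau^{-\eta b/5}$ and large $A$, this gives $\int\chi\,{\rm d}\nu_t\ge7/8$. Replacing $\nu_0$ by the prior costs at most $N^{-3}$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor_miss}]
Let $S'$ be the set of relevant coordinates. Under Assumption \ref{asm_design}, the conditional mean $\E[X^\top\theta|X_{S'},Y]=\E[X^\top\theta|X_{S'}]$ is linear in $X_{S'}$. By Jensen's inequality, replacing $X^\top\theta$ by this mean does not increase the risk. The risk is strictly convex, so its minimizer is supported on $S'$.
\end{proof}

\subsection{Lemmas}

\begin{lemma}\label{lem_design}
Under Assumptions \ref{asm_design} and \ref{asm_target}, and for $n\ge\Lambda$, there is $C_1=C_1(K)$ such that the following hold with probability at least $1-1/N$. First, $\|\nabla L(\theta_0)\|_\infty\le C_1\sqrt{n\Lambda}$ and $L(0)\le C_1n$. Second, for all $k\le n/\Lambda$, all $k$-sparse unit vectors $w$ and all nonempty $I\subset\{1,\dots,n\}$,
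\begin{gather}
\sum_{i\in I}(X_i^\top w)^2\le C_1\big(|I|\log(en/|I|)+k\Lambda\big),\label{eq_D1}\\
\big|w^\top(\bX^\top\bX/n-\Sigma)w\big|+\big|w^\top(\nabla^2L(\theta_0)/n-H)w\big|\le C_1\sqrt{k\Lambda/n}.\label{eq_D2}
\end{gather}
\end{lemma}
\begin{proof}
The gradient at $\theta_0$ is centered, because $\theta_0$ minimizes the risk. The first two bounds follow from Bernstein's inequality.

A fixed $|I|\times k$ submatrix of $\bX$ has squared norm at most $C(|I|+k+x)$ with probability at least $1-2e^{-x}$ \cite[Section 4.6]{Ver}. Take $x=|I|\log(en/|I|)+(k+6)\Lambda$ and a union bound to get \eqref{eq_D1}.

For \eqref{eq_D2}, apply Bernstein's inequality on a $1/4$-net of the unit sphere of each $k$-dimensional coordinate subspace. These nets have at most $(9N)^k$ points in total.
\end{proof}

\begin{lemma}\label{lem_hess}
We have $cI\preceq H\preceq KI$. On the event of Lemma \ref{lem_design}, the following hold for $k\le cn/\Lambda$.
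\begin{itemize}
\item[(a)] If $\theta,w$ are $k$-sparse and $\|\theta\|\le R$, then $w^\top\nabla^2L(\theta)w\ge c(K,R)\,n\|w\|^2$.
\item[(b)] Let $S\subset\Omega$, $|\Omega|\le k$, $\|\theta-\theta_0\|\le\rho$ and $\|w\|,\|w'\|\le1$. Suppose that the parts of $\theta,w,w'$ outside $\Omega$ have norms at most $N^{-2}$. Then $\|\bX w\|\le C\sqrt n$ and
\[
\big|w^\top(\nabla^2L(\theta)/n-H)w'\big|\le C\big(\rho\sqrt\Lambda+\sqrt{k\Lambda/n}\big).
\]
\end{itemize}
\end{lemma}
\begin{proof}
For a unit vector $w$, the Cauchy--Schwarz inequality gives
\[
w^\top Hw\ge\omega(x)\big(1/K-C\,\mathbb P(|X^\top\theta_0|>x)^{1/2}\big).
\]
Take $x$ to be a large constant. The upper bound on $H$ follows from $\omega\le1$.

(a) Let $\|w\|=1$. By \eqref{eq_D2}, $\|\bX w\|^2\ge n/(2K)$, and at most $2KR^2n/x^2$ rows have $|X_i^\top\theta|>x$. For $x=CR$, \eqref{eq_D1} shows that these rows contribute at most $n/(4K)$ to $\|\bX w\|^2$. On the other rows, $\omega(X_i^\top\theta)\ge\omega(x)$.

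(b) The parts outside $\Omega$ have images under $\bX$ of norm at most $C/N$. This gives the first claim, and also $\|\bX(\theta-\theta_0)\|\le C(\sqrt n\rho+1/N)$. By polarization, we may now assume that $w=w'$ is supported on $\Omega$. Let $I=\{i:(X_i^\top w)^2>4C_1\Lambda\}$. Then \eqref{eq_D1} implies $\sum_{i\in I}(X_i^\top w)^2\le2C_1k\Lambda$. Hence
\[
\sum_i\big|\omega(X_i^\top\theta)-\omega(X_i^\top\theta_0)\big|(X_i^\top w)^2\le2C_1k\Lambda+2\sqrt{C_1\Lambda}\,\|\bX(\theta-\theta_0)\|\,\|\bX w\| .
\]
Combine this with \eqref{eq_D2}.
\end{proof}

For a function $f$ on $\{-1,1\}^m$, put $\partial_jf=\frac12(f|_{\sigma_j=1}-f|_{\sigma_j=-1})$. Note that $\partial_j\partial_jf=0$. Write $\E_j$ and $\Var_j$ for the mean and variance given all variables except $\sigma_j$, so that $\Var_jf\le(\partial_jf)^2$. The next lemma is due to Anari, Jain, Koehler, Pham and Vuong \cite{AJKPV}. We include a short proof by the Bochner method; see \cite{BCDP,Wang} for that method.

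\begin{lemma}\label{lem_cube}
There is an absolute constant $\delta_0>0$ with the following property. If $\|(\partial_i\partial_jE(\sigma))_{i,j}\|\le\delta_0$ for all $\sigma$, then the law proportional to $e^{-E}$ satisfies $\Var f\le2\sum_j\E\Var_jf$.
\end{lemma}
\begin{proof}
In this proof, norms of functions are $L^2$ norms. Put $f_j=f-\E_jf$, $v_j=\Var_j\sigma_j$ and $q_j=v_j\partial_jf$. Then $\|q_j\|\le\|f_j\|$.

Fix $i\ne j$ and condition on all other spins. The number $\kappa=\partial_i\partial_jE$ is then constant. Let $V_i,V_j$ be the variances of the two spins and $B$ their covariance. The conditional mean of one spin given the other has the form $\tanh(z\mp\kappa)$. This gives
\[
v_i=V_i(1+O(\kappa)),\qquad v_j=V_j(1+O(\kappa)),\qquad B=-\kappa V_iV_j(1+O(\kappa)),
\]
uniformly in the fields $z$.

Write $f=a_0+a_i\sigma_i+a_j\sigma_j+f_*$, with $f_*$ orthogonal to $1,\sigma_i,\sigma_j$. Then $f_i=a_i(\sigma_i-\E_i\sigma_i)+f_*$, and the two terms are orthogonal. In particular, $\|f_i\|^2\ge a_i^2V_i/2$. Direct calculation gives
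\begin{align*}
\E f_if_j&=\|f_*\|^2-a_ia_jB\big(1-B^2/(V_iV_j)\big)=\|f_*\|^2+\kappa a_ia_jV_iV_j(1+O(\kappa)),\\
\E q_iq_j&=a_ia_jV_iV_j(1+O(\kappa))+O\big(\|f_*\|(\|f_i\|+\|f_j\|)\big).
\end{align*}
By Young's inequality, $\E f_if_j\ge\kappa\,\E q_iq_j-C\kappa^2(\|f_i\|^2+\|f_j\|^2)$.

Remove the conditioning and sum over $i\ne j$. The matrix of the numbers $\kappa$ has operator norm, and hence row norms, at most $\delta_0$. Thus
\[
\Big\|\sum_jf_j\Big\|^2\ge(1-\delta_0-2C\delta_0^2)\sum_j\|f_j\|^2\ge\frac12\sum_j\|f_j\|^2 .
\]
Every nonzero eigenvalue of $\sum_j(I-\E_j)$ is therefore at least $1/2$. Its kernel consists of the constants, which proves the lemma.
\end{proof}

The last lemma adds continuous variables, using the two-scale argument of \cite{GOVW}.

\begin{lemma}\label{lem_mixed}
Let $\mathcal U$ be bounded, open, convex and symmetric. Let $E$ be an even function on $[-t_0,t_0]\times\overline{\mathcal U}\times\{-1,1\}^m$, smooth in $(t,u)$. Suppose that, everywhere,
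\[
\kappa I\preceq\nabla^2_{(t,u)}E\preceq\kappa^{-1}I,\qquad\|(\partial_i\partial_jE)_{i,j}\|\le\delta_0,\qquad\|(\partial_j\nabla_{(t,u)}E)_j\|^2\le\kappa/4 .
\]
Then the law proportional to $e^{-E(t_0,\cdot,\cdot)}$ satisfies the following, with constants depending only on $\kappa$:
\begin{itemize}
\item[(a)] $\Var f\le C\,\E\big[\|\nabla_uf\|^2+\sum_j\Var_jf\big]$, also when the variable $t$ is absent;
\item[(b)] $Q=\partial_tE(t_0,\cdot,\cdot)$ satisfies $\mathbb P(Q\le\kappa t_0/4)\le3e^{-ct_0}$.
\end{itemize}
\end{lemma}
\begin{proof}
For fixed $(t,u)$, Lemma \ref{lem_cube} gives $\Cov_\sigma(\nabla_{(t,u)}E)\preceq(\kappa/2)I$. Hence $\bar E=-\log\sum_\sigma e^{-E}$ satisfies
\[
\nabla^2\bar E=\E_\sigma\nabla^2E-\Cov_\sigma(\nabla E)\succeq(\kappa/2)I .
\]

(a) By the Brascamp--Lieb inequality \cite{BL}, the marginal law of $u$ has Poincar\'e constant at most $2/\kappa$. Moreover,
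\[
\nabla_u\E[f|u]=\E[\nabla_uf|u]-\Cov(f,\nabla_uE|u),
\]
and the last term has squared norm at most $(\kappa/2)\Var(f|u)$. Thus $\Var f\le3\,\E\Var(f|u)+(4/\kappa)\E\|\nabla_uf\|^2$. Apply Lemma \ref{lem_cube} to the first term.

(b) The function $\Phi(t)=-\log\int_{\mathcal U}e^{-\bar E(t,u)}{\rm d}u$ is even. By Pr\'ekopa's theorem \cite{Pre}, $\Phi(t)-\kappa t^2/4$ is convex. Hence $\E Q=\Phi'(t_0)\ge\kappa t_0/2$.

We finish with the concentration argument of \cite{AS}. The hypotheses give $\|\nabla_uQ\|^2+\sum_j(\partial_jQ)^2\le C$. For $|\lambda|\le1$, part (a) then gives $\Var(e^{\lambda Q/2})\le C\lambda^2\E e^{\lambda Q}$. For small $|\lambda|$, this means
\[
\E e^{\lambda Q}\le(1-C\lambda^2)^{-1}\big(\E e^{\lambda Q/2}\big)^2 .
\]
Iterating yields $\E e^{\lambda(Q-\E Q)}\le\prod_{k\ge0}(1-C\lambda^24^{-k})^{-2^k}\le3$. Apply Markov's inequality with a small negative constant $\lambda$.
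\end{proof}

\subsection{Proofs of Section \ref{sc_class}}

\begin{proof}[\bf Proof of Corollary \ref{cor_class}]
Put $\varepsilon=KC_\star s\Lambda/n$. By Theorem \ref{thm_main}, with probability at least $1-3/N$,
\[
\E_X(p_{\hat\theta}-p_{\theta_0})^2\le K\|\hat\theta-\theta_0\|^2\le\varepsilon .
\]
The excess risk is the integral of $|2p_{\theta_0}-1|$ over the set where the two classifiers disagree. On that set, $|p_{\theta_0}-1/2|\le|p_{\hat\theta}-p_{\theta_0}|$. Splitting according to whether $|p_{\theta_0}-1/2|\le u$ gives $\mathcal E(\hat\theta)\le2C_0u^{\gamma+1}+2\varepsilon/u$. Take $u=\varepsilon^{1/(\gamma+2)}$.
\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{AG} F. Abramovich and V. Grinshtein. High-dimensional classification by sparse logistic regression. \emph{IEEE Trans. Inform. Theory}, 2019.
\bibitem{AS} S. Aida and D. Stroock. Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. \emph{Math. Res. Lett.}, 1994.
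\bibitem{AR} P. Alquier and J. Ridgway. Concentration of tempered posteriors and of their variational approximations. \emph{Ann. Statist.}, 2020.
\bibitem{Alt} R. Altmeyer. Polynomial time guarantees for sampling based posterior inference in high-dimensional generalised linear models. arXiv:2208.13296, 2022.
\bibitem{AJKPV} N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. \emph{SODA}, 2024.
\bibitem{BCESZ} K. Balasubramanian, S. Chewi, M. Erdogdu, A. Salim and S. Zhang. Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. \emph{COLT}, 2022.
\bibitem{BB} R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. \emph{J. Funct. Anal.}, 2019.
\bibitem{BPY} A. Bhattacharya, D. Pati and Y. Yang. Bayesian fractional posteriors. \emph{Ann. Statist.}, 2019.
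\bibitem{BCDP} A.-S. Boudou, P. Caputo, P. Dai Pra and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. \emph{J. Funct. Anal.}, 2006.
\bibitem{BL} H. Brascamp and E. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem{Dal} A. Dalalyan. Theoretical guarantees for approximate sampling from smooth and log-concave densities. \emph{J. R. Stat. So.\ B}, 2017.
\bibitem{DT1} A. Dalalyan and A. Tsybakov. Sparse regression learning by aggregation and Langevin Monte-Carlo. \emph{J. Comput. System Sci.}, 2012.
\bibitem{DT2} A. Dalalyan and A. Tsybakov. Mirror averaging with sparsity priors. \emph{Bernoulli}, 2012.
\bibitem{DM} A. Durmus and \'E. Moulines. Nonasymptotic convergence analysis for the unadjusted Langevin algorithm. \emph{Ann. Appl. Probab.}, 2017.
\bibitem{FNT} V. Ferone, C. Nitsch and C. Trombetti. A remark on optimal weighted Poincar\'e inequalities for convex domains. \emph{Rend. Lincei Mat. Appl.}, 2012.
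\bibitem{Gin} J. Ginibre. General formulation of Griffiths' inequalities. \emph{Comm. Math. Phys.}, 1970.
\bibitem{GOVW} N. Grunewald, F. Otto, C. Villani and M. Westdickenberg. A two-scale approach to logarithmic Sobolev inequalities and the hydrodynamic limit. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 2009.
\bibitem{HS} R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. \emph{J. Stat. Phys.}, 1987.
\bibitem{KSTZ1} S. Kumar, P. Sarkar, K. Tian and Y. Zhu. Spike-and-slab posterior sampling in high dimensions. \emph{COLT}, 2025.
\bibitem{KSTZ2} S. Kumar, P. Sarkar, K. Tian and Y. Zhu. High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873, 2026.
\bibitem{LMRRW} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman and D. Wu. Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. \emph{FOCS}, 2024.
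\bibitem{Mai} T. T. Mai. On high-dimensional classification by sparse generalized Bayesian logistic regression. arXiv preprint, March 2024.
\bibitem{MT} E. Mammen and A. Tsybakov. Smooth discrimination analysis. \emph{Ann. Statist.}, 1999.
\bibitem{MW} A. Montanari and Y. Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550, 2024.
\bibitem{NW} R. Nickl and S. Wang. On polynomial-time computation of high-dimensional posterior measures by Langevin-type algorithms. arXiv:2009.05298, 2020.
\bibitem{PW} L. Payne and H. Weinberger. An optimal Poincar\'e inequality for convex domains. \emph{Arch. Rational Mech. Anal.}, 1960.
\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 1973.
\bibitem{VW} S. Vempala and A. Wibisono. Rapid convergence of the unadjusted Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
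\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wang} S. Wang. Optimal mixing of Glauber dynamics for the Sherrington--Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.
\bibitem{YWJ} Y. Yang, M. Wainwright and M. Jordan. On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.}, 2016.
\end{thebibliography}
\end{document}
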